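# The Exchange Rate Between Training Data and Test-Time Compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reasoning model can be improved by training it on more data or by letting it think longer. Existing analyses of this tradeoff fix an architecture and a loss, so they cannot say how much data a longer chain of thought can replace. In this paper, we determine the optimal tradeoff for high-dimensional in-context weight prediction. We allow every training algorithm, and every model that reads its prompt through attention heads with linear keys and values, softmax heads included. First, given $N$ training examples from a task of hardness $\operatorname{tr}(\Lambda)/\lambda_{\min}(\Lambda)\le H$, the minimax number of reasoning steps for relative squared error $\varepsilon$ is $(\frac14+o(1))\sqrt{H/N}\log(1/\varepsilon)$. Second, selecting the examples from a pool of size $e^{o(N)}$ does not change even the constant for a model with a bounded number of heads, although the selector may know the task. Finally, the allocation of data across tasks does matter, and we find the optimal mixture in closed form. The lower bound comes from an inverse Wishart ensemble in which the posterior can be tracked exactly through both training and adaptive reasoning.

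## 1 Introduction

A long chain of thought (CoT) lets a model make up at test time for some of what it did not learn in training. Tradeoffs between training and test-time compute have been measured in board games (Jones, 2021) and in language models (Snell et al., 2024), and small curated training sets can support strong reasoning (Muennighoff et al., 2025). Maleki et al. (2026) list joint scaling laws for the two resources among the open directions of high-dimensional statistics.

Javanmard, Mirzasoleiman and Mirrokni (2025) studied this question in a tractable setting. A task is a feature covariance $\Lambda$, and a linear attention layer refines an estimate of the regression weights once per CoT step. They introduced the hardness measure
$$\mathsf{Hard}(\Lambda)=\operatorname{tr}(\Lambda)/\lambda_{\min}(\Lambda),$$
and their error bound indicates that longer CoTs compensate for shorter training prompts. That bound concerns one training rule. It also assumes infinitely many prompts, so the training set is infinite at every point of the tradeoff. Three questions remain:

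- *(i)* How many training examples can a longer CoT replace when training and reasoning are both optimal?
- *(ii)* Is hardness an intrinsic cost, or only a feature of one upper bound?
- *(iii)* Which decisions about the training data can shorten the CoT?

We answer them with a single law. Under the conditions of Theorem 3.3, the number $N$ of training examples and the least number $k$ of steps that reaches error $\varepsilon$ on all tasks of hardness at most $H$ satisfy
$$N\,k^2=\Big(\frac1{16}+o(1)\Big)\,H\,\log^2(1/\varepsilon).\tag{1.1}$$
Thinking twice as long replaces three quarters of the training data, and no method does better.

The **main contributions** are as follows.

**(a)** In Section 3 we prove (1.1). The lower bound allows arbitrary training, arbitrary attention nonlinearities, and unlimited computation between reads of the prompt. Below the threshold, the worst-case success probability is exponentially small. We also find the optimal law for the momentum-free recursion of Javanmard et al., which is slower by a factor $\sqrt{H/N}$.

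**(b)** In Section 4.1 we put other resources on the same scale. One attention read is worth $\Theta(1)$ training examples. For a bounded number of heads, $S$ bits written by a teacher who knows the task are worth $\widetilde\Theta(\sqrt S)$ examples. Selection from a subexponential pool is worth $o(N)$ examples.

**(c)** In Section 4.2 we derive the optimal mixture of unrelated tasks. Sampling in proportion to hardness minimizes the longest CoT. Sampling in proportion to $(\text{frequency})^{2/3}(\text{hardness})^{1/3}$ minimizes the average CoT.

## 2 Related Work

Three lines of work are closest to ours. First, in-context weight prediction has become a standard model of CoT (Huang et al., 2025; Javanmard et al., 2025). Takanami and Pehlevan (2026) derive its asymptotic error for linear attention trained on finitely many isotropic prompts. Cai and Cao (2026) show that training can produce momentum. In a different linear model, Levi (2026) relates training to the benefit of repeated sampling. Each of these analyzes a specified learner.

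Second, preconditioning with a regularized sample covariance is well known. Hendrikx et al. (2020) obtain the order $\sqrt{H/N}$, up to logarithms, for ridge regression with bounded features. Our upper bound sharpens this idea using Gordon's inequality, in the manner of Raskutti et al. (2010). Lacotte and Pilanci (2020) prove optimality within a class of preconditioned first-order methods when the sketch size exceeds the dimension. The lower bounds of Arjevani and Shamir (2015) use adversarially related objectives rather than independent samples.

Finally, randomized matrix-vector lower bounds were developed by Simchowitz (2018), Braverman et al. (2020) and Chewi et al. (2024). Dereziński et al. (2026) prove the optimal order $\sqrt\kappa\log(1/\varepsilon)$ for positive definite systems of condition number $\kappa$. In these results the algorithm has no training data. We take from Braverman et al. the idea of an ensemble that reproduces itself after each query. We also use the classical conjugacy of the inverse Wishart law, and the method of removing advice by solving many independent instances (Aaronson, 2005; Chung et al., 2020). To our knowledge, the lower bound in (1.1) is new even up to constants, as is the joint posterior recursion behind it.

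## 3 In-context Learning with Finite Training Data

### 3.1 In-context weight prediction and training data

We fix the scale of a task and work with the class
$$\mathcal C_d(H)=\{\Lambda\in\mathbb R^{d\times d}:\ \Lambda\succeq I,\ \operatorname{tr}\Lambda\le H\}.$$
Every task of hardness at most $H$ is a multiple of a member of this class. A test prompt consists of $X\in\mathbb R^{d\times m}$, with independent $\mathsf N(0,\Lambda)$ columns, and labels $y=X^\top w$. The target $w\sim\mathsf N(0,I_d)$ is independent of $X$, and both are drawn independently of the training data. We write $\hat\Lambda=XX^\top/m$ and $\|v\|_A^2=v^\top Av$.

Training starts from a pool of $M\ge N$ independent $\mathsf N(0,\Lambda)$ features. A *curator* sees $\Lambda$, the pool and a public random seed. It sends a *message* consisting of a set of $N$ pool indices and a string of $S$ bits. The trained model may be any measurable function of the message, the $N$ selected features and the seed. There are $e^J$ possible messages, where
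$$J=\log\binom MN+S\log 2 .$$
Ordinary training is the case $M=N$, $S=0$, $J=0$.

The model can itself group the features into prompts, draw training weights, and compute labels and solution traces. The definition therefore covers any loss and any form of CoT supervision on these examples. For $B$ prompts of length $n$ we have $N=Bn$.

### 3.2 Test-time chain-of-thought

The model sees $y$. In one *step with $h$ heads* it does the following:

1. It chooses queries $q_1,\dots,q_h\in\mathbb R^d$ and receives the scores $X^\top q_j$.
2. It chooses attention weights $a_1,\dots,a_h\in\mathbb R^m$ and receives the values $Xa_j$.

Each choice is an arbitrary, possibly randomized, measurable function of everything seen so far. After $k$ steps the model outputs $\hat w$.

This includes a one-layer transformer with linear, ReLU or softmax attention, any feed-forward network after the attention layer, and unrestricted access to earlier thoughts. Several layers reading the same prompt features count as several steps. A head in which all $m$ prompt tokens attend to one another counts as $m$ heads.

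A *method* is a curator together with a model. It is *$\varepsilon$-accurate* if
$$\mathbb P\big(\|\hat w-w\|^2\le\varepsilon d\big)\ge 3/4\qquad\text{for every }\Lambda\in\mathcal C_d(H).$$
Let $k^*$ be the least $k$ for which an $\varepsilon$-accurate method exists.

One head suffices to run the recursion
$$w_{t+1}=w_t-\frac{\alpha_t}{m}\,\Gamma^{-1}X(X^\top w_t-y)+\beta_t(w_t-w_{t-1}),\qquad w_{-1}=w_0=0.\tag{3.1}$$
With $\alpha_t=1$ and $\beta_t=0$, this is the CoT of Javanmard et al. (2025). Our first result learns $\Gamma$ from finitely many uncurated examples.

**Theorem 3.1.** *Let $N\ge100$ and $\zeta:=(\sqrt d+3)/\sqrt m<1$. Let $Z\in\mathbb R^{d\times N}$ contain independent training features, and set*
$$\sigma_-=\sqrt N-N^{1/4}-2,\qquad\sigma_+=\sqrt d+2\sqrt N,$$
$$\Gamma=ZZ^\top+\sigma_+\sqrt H\,I,\qquad \sqrt\kappa=\frac{1+\zeta}{1-\zeta}\cdot\frac{\sqrt H+\sigma_+}{\sigma_-}.$$
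*There are scalars $\alpha_t,\beta_t$ depending only on $(d,H,N,m)$ such that, for every $\Lambda\in\mathcal C_d(H)$, with probability at least $3/4$,*
$$\|w_k-w\|^2\le40\,(d+\sqrt{HN})\,e^{-4k/\sqrt\kappa}.$$
*With $\beta_t=0$ and a suitable constant $\alpha_t$, the same bound holds with $\kappa$ in place of $\sqrt\kappa$.*

### 3.3 Hardness sets the exchange rate

For an integer $\nu\ge0$, write $\Lambda\sim\mathsf{IW}_d(\nu)$ if $\Lambda^{-1}=GG^\top$ with $G$ a $d\times(d+\nu)$ standard Gaussian matrix. The next theorem limits every method on these random tasks.

**Theorem 3.2.** *Let $\Lambda\sim\mathsf{IW}_d(\nu)$, and consider any method with parameters $(N,J,h,k)$ and any prompt length $m$. Let $g,s$ be positive integers, put $L=g(hk+1)$, and suppose $D:=d-N-2L-2s>0$. Then for every $\xi>0$,*
$$\mathbb P\big(\|\hat w-w\|^2\le\xi\big)\le e^{J/g}\left[\frac{\xi}{D}\exp\Big(\frac{(k+1)(\nu+N+3L)}{D}\Big)\right]^{s}.$$

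The proof gives the model a stronger oracle, under which the posterior always consists of an inverse Wishart matrix and an independent isotropic Gaussian. A training example raises $\nu$ by one. A reasoning step raises the precision of the Gaussian by a factor of at most about $1+\nu/d$, however its queries are chosen.

After training, the logarithm of the error can therefore fall by about $(\nu+N)/d$ per step. For $1\ll\nu\ll d$ the hardness is about $4d^2/\nu$, so this rate is $2(\nu+N)/\sqrt{H\nu}$. It is smallest at $\nu=N$, where it equals $4\sqrt{N/H}$ and meets Theorem 3.1. This leads to our main result.

**Theorem 3.3.** *Let $\varepsilon\in(0,1)$ and $K=\frac14\sqrt{H/N}\,\log(1/\varepsilon)$. Consider a sequence of parameters satisfying*

- *(A1) $\sqrt{HN}\le d=o(H)$ and $d=o(m)$;*
- *(A2) $\log(2d/\sqrt{HN})=o(\log(1/\varepsilon))$;*
- *(A3) $hK=o(N)$ and $hJ=o(N^2)$.*

*Then*
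$$k^*=(1+o(1))\,K .$$
*Moreover, for each $\delta\in(0,1)$ there is $c_\delta>0$ such that, eventually along the sequence, every method with $k\le(1-\delta)K$ satisfies $\mathbb P(\|\hat w-w\|^2\le\varepsilon d)\le e^{-c_\delta NK}$ on some task in $\mathcal C_d(H)$.*

Hardness is always at least $d$. Thus (A1) describes tasks that may be far from isotropic, in a dimension too high for $\Lambda$ to be learned outright. When $d\asymp\sqrt{HN}$, condition (A2) says only that $\varepsilon\to0$. Condition (A3) says that the training examples are the dominant resource; Section 4.1 treats the other cases. One admissible choice is $H=N^2$, $d=\lceil N^{3/2}\rceil$, $m=N^2$, $\varepsilon=1/N$, $h=1$ and $J=0$.

**Remark. Repeated sampling.** By a union bound, $e^{o(NK)}$ chains of length $(1-\delta)K$ all fail with high probability on the hard task. A perfect verifier choosing among them cannot replace sequential depth. The lower bound also holds when the labels are a known noisy or nonlinear function of $\langle w,x\rangle$, since the model can generate such labels from $y$.

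Next we specialize to the architecture that motivated the question.

**Corollary 3.4.** *Assume (A1)–(A3) and $\log H=o(\log(1/\varepsilon))$. Restrict the model to (3.1) with $\alpha_t=1$, $\beta_t=0$ and any $\Gamma\succ0$ produced by training. The least number of steps of an $\varepsilon$-accurate method is then*
$$\Big(\frac14+o(1)\Big)\frac HN\log(1/\varepsilon).$$

For $n\ll H$, Corollary 3.5 of Javanmard et al. (2025) gives about $\frac{H}{2n}\log(1/\varepsilon)$ steps after training on infinitely many prompts of length $n$. In our regime, a single such prompt suffices for half as many steps with the same architecture. Adding momentum replaces $H/n$ by $\sqrt{H/n}$, and by Theorem 3.3 nothing further is possible.

## 4 Data Selection for Training

### 4.1 Selection within a task

Since $\log\binom MN\le N\log M$, Theorem 3.3 applies to every pool with $\log M=o(N/h)$. No rule for choosing examples from such a pool improves the leading constant over random sampling. This includes rules based on difficulty, on diversity, or on full knowledge of $\Lambda$.

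Larger budgets for curation or for reading the prompt do help, by the following amounts.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following hold whenever $H\ge C$, $d\le H/2$, $\varepsilon\le1/H$ and $k\ge1$.*

*(a) Let $R=N+hk+\sqrt{hJ}$. If $R\le cH$ and $d\ge\sqrt{HR}$, then every $\varepsilon$-accurate method has $k\ge c\sqrt{H/R}\,\log(1/\varepsilon)$.*

*(b) Let $R'=N+hk+\sqrt{S/\log H}$. If $R'\le H$, $m\ge H^8$ and $k\ge C\sqrt{H/R'}\,\log(1/\varepsilon)$, then an $\varepsilon$-accurate method exists.*

Without curation, the two parts match and give
$$(N+hk)\,k^2\asymp H\log^2(1/\varepsilon).$$
This also explains why Theorem 3.3 needs a new argument. Treating the examples as $N$ starting vectors of a block Krylov method would grant the model $N$ products per step. The dependence on $H/N$ would then drop to a cube root.

**Remark. Trained parameters.** For bounded $h$ and $M=N$, the dependence on $S$ is tight up to a logarithm. A teacher can replace the $Nd$ real numbers of a training set by $O(N^2\log H)$ bits, at a constant-factor cost in CoT length. Conversely, take $N=0$ and let the $S$ bits be the task-dependent weights of a model trained on unlimited data. In the range of part (a), a model with $S\ge k^2$ needs $\Omega(\sqrt H\,S^{-1/4}\log(1/\varepsilon))$ steps.

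### 4.2 Optimal mixture of tasks

Consider a fixed number $T$ of tasks $\Lambda_\ell\in\mathcal C_d(H_\ell)$, with no assumed relation between them. Training uses $\lfloor\pi_\ell N\rfloor$ independent examples from task $\ell$, where $\sum_\ell\pi_\ell=1$. Task $\ell$ occurs at test time with frequency $f_\ell>0$. All examples and prompts carry their task index.

**Corollary 4.2.** *Suppose each pair $(H_\ell,\lfloor\pi_\ell N\rfloor)$ satisfies (A1)–(A3). The least number of steps for $\varepsilon$-accuracy on task $\ell$ is $(1+o(1))K_\ell(\pi)$, where*
$$K_\ell(\pi)=\frac14\sqrt{\frac{H_\ell}{\pi_\ell N}}\,\log(1/\varepsilon).$$
*The maximum $\max_\ell K_\ell(\pi)$ is minimized by $\pi_\ell\propto H_\ell$. The average $\sum_\ell f_\ell K_\ell(\pi)$ is minimized by $\pi_\ell\propto f_\ell^{2/3}H_\ell^{1/3}$, with value*
$$\frac{\log(1/\varepsilon)}{4\sqrt N}\Big(\sum_\ell f_\ell^{2/3}H_\ell^{1/3}\Big)^{3/2}.$$

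This gives a quantitative form to the three criteria proposed by Javanmard et al. (2025).

**Diversity.** Every task that occurs at test time receives a positive share.

**Relevance.** Shares grow as $f_\ell^{2/3}$. At equal hardness, rare tasks should be oversampled relative to their frequency.

**Hardness.** At equal frequency, harder tasks receive more data. Compared with a uniform mixture, this can shorten the longest CoT by a factor approaching $\sqrt T$.

## 5 Conclusion

We determined the optimal tradeoff between training examples and reasoning steps for in-context weight prediction, including its leading constant. The ratio $\operatorname{tr}(\Lambda)/\lambda_{\min}(\Lambda)$ governs this tradeoff for all methods in our model. Selecting examples within a task from a subexponential pool leaves the tradeoff unchanged, whereas allocating examples across tasks can shorten the CoT.

The results have three limitations. They are minimax statements for Gaussian features, so particular tasks may be easier and selection may help with heavy-tailed data. Keys and values must be linear in the features. Finally, we have not determined the rate for $d<\sqrt{HN}$ or the sharp constant for $d\asymp H$.

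## Appendix A: Proofs of Theorems and Technical Lemmas

We use three standard facts. In the first two, $G$ is a $d\times n$ standard Gaussian matrix and $u\ge0$.

**(F1)** (Davidson and Szarek, 2001, Theorem II.13.) Each of the bounds $\|G\|\le\sqrt n+\sqrt d+u$ and $\min_{\|x\|=1}\|G^\top x\|\ge\sqrt n-\sqrt d-u$ holds with probability at least $1-e^{-u^2/2}$.

**(F2)** (Gordon, 1988, with Gaussian concentration.) Let $\mathcal T$ be a nonempty closed subset of the unit sphere, and let $\omega(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle z,x\rangle$ for $z\sim\mathsf N(0,I_d)$. With probability at least $1-e^{-u^2/2}$,
$$\min_{x\in\mathcal T}\|G^\top x\|\ge\sqrt n-1-\omega(\mathcal T)-u.$$

**(F3)** (Chebyshev iteration; Saad, 2003, Section 12.3.) Let $\Gamma\succ0$, and suppose the eigenvalues of $\Gamma^{-1}\hat\Lambda$ lie in $[\lambda,\kappa\lambda]$ with $\lambda>0$. There are coefficients, depending only on this interval, for which (3.1) satisfies
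$$\|w_k-w\|_A\le2e^{-2k/\sqrt\kappa}\|w\|_A\qquad\text{for }A\in\{\Gamma,\hat\Lambda\}.$$
Both norms are allowed because $\Gamma^{-1}\hat\Lambda$ is self-adjoint in both. With $\beta_t=0$ and $\alpha_t=2/(\lambda+\kappa\lambda)$, the factor is at most $e^{-2k/\kappa}$.

### A.1 Proof of Theorem 3.1

Write $Z=\Lambda^{1/2}G$. For integers $1\le j\le\sqrt N$, let
$$\mathcal T_j=\{x:\ \|x\|=1,\ \sqrt H\|\Lambda^{-1/2}x\|\le j\}.$$
By Cauchy–Schwarz, $\omega(\mathcal T_j)\le j\,\mathbb E\|\Lambda^{1/2}z\|/\sqrt H\le j$. Apply (F2) with $u=N^{1/4}$ to each nonempty $\mathcal T_j$. We claim that, outside an event of probability at most $\sqrt Ne^{-\sqrt N/2}<0.07$,
$$\sigma_-\|v\|_\Lambda\le\|Z^\top v\|+\sqrt H\|v\|\qquad\text{for all }v.\tag{A.1}$$
To see this, normalize $\|v\|_\Lambda=1$ and put $j=\lceil\sqrt H\|v\|\rceil$. If $j>\sqrt N$, the last term of (A.1) alone suffices. Otherwise $\Lambda^{1/2}v\in\mathcal T_j$, so $\|Z^\top v\|\ge\sqrt N-1-j-N^{1/4}$, which gives (A.1).

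By (F1), outside a further event of probability at most $e^{-N/2}+2e^{-9/2}<0.03$,
$$ZZ^\top\preceq\sigma_+^2\Lambda,\qquad(1-\zeta)^2\Lambda\preceq\hat\Lambda\preceq(1+\zeta)^2\Lambda.\tag{A.2}$$
Put $\rho=\sigma_+\sqrt H$. Cauchy–Schwarz applied to (A.1) gives $\sigma_-^2\Lambda\preceq(1+H/\rho)\Gamma$. Since $\Lambda\succeq I$, we also have $\Gamma\preceq(\sigma_+^2+\rho)\Lambda$. The eigenvalues of $\Gamma^{-1}\hat\Lambda$ therefore lie in
$$\left[\frac{(1-\zeta)^2}{\sigma_+(\sigma_++\sqrt H)},\ \frac{(1+\zeta)^2(\sigma_++\sqrt H)}{\sigma_-^2\,\sigma_+}\right],$$
whose endpoints have ratio $\kappa$. By (F3) and $\Gamma\succeq\rho I$,
$$\|w_k-w\|^2\le4e^{-4k/\sqrt\kappa}\,\|w\|_\Gamma^2/\rho .$$
Finally, $\mathbb E\|w\|_\Gamma^2/\rho\le d+NH/\rho\le d+\sqrt{HN}$. Markov's inequality with failure probability $0.1$ gives the claim. The momentum-free case follows from the last part of (F3). The proof does not use independence between $Z$ and $X$. ∎

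### A.2 Proof of Theorem 3.2

We pass to the following game. A pair $(\Lambda,w)$ on a Euclidean space $\mathcal V$ is hidden from a player. A *query* is a pair $(u,\beta)\in\mathcal V\times\mathbb R$. It stands for the vector $v=u+\beta w$, and its answer is
$$\big(\Lambda v,\ \langle w,\Lambda v\rangle\big).$$
The query is *blind* if $\beta=0$. A *batch* is a set of queries chosen simultaneously. A *labelled sample* is a pair $(x,\langle w,x\rangle)$ with a fresh $x\sim\mathsf N(0,\Lambda)$.

The game is in *state $(\nu,p,\tau)$* if, given the player's information,

- $\Lambda$ has law $\mathsf{IW}_{\dim\mathcal V}(\nu)$ in an orthonormal basis of $\mathcal V$, and
- independently, $w\sim\mathsf N(\mu,\tau\Pi_E)$, where $\Pi_E$ projects onto a $p$-dimensional subspace $E$, and $\mu,E,\tau$ are known.

The choice of basis does not matter, since the inverse Wishart law is rotation invariant.

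**Lemma A.1.** *For each fixed $\Lambda\succ0$ and $w\ne0$, a player can reproduce the law of the output of a $k$-step, $h$-head model on a fresh prompt. Its strategy does not depend on $(\Lambda,w)$. It uses $hk$ labelled samples and $hk+1$ queries in $k+1$ batches.*

**Lemma A.2.** *Let $\Lambda\sim\mathsf{IW}_d(\nu)$ and $w\sim\mathsf N(0,I_d)$ be independent. After $n<d$ labelled samples, the game is equivalent to one in state $(\nu+n,d-n,1)$. The equivalence preserves batches, blindness and estimation error.*

**Lemma A.3.** *In state $(\nu,p,\tau)$ with $p\ge2$, let a nonzero query $(u,\beta)$ have answer $(z,\gamma)$. Let $\Lambda'$ be the compression of $\Lambda$ to $z^\perp$, and let $w'$ be the projection of $w$ onto $z^\perp$.*

*(i) Given the answer, $(\Lambda',w')$ is in state $(\nu+2,p-1,\tau')$, where*
$$\frac1{\tau'}=\frac1\tau+\frac{\beta^2}{\langle u,z\rangle+\beta\gamma}.$$

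*(ii) For every positive integer $s<p/2$, we have $\mathbb E(\tau/\tau')^s\le\big(1+\frac{\nu+1}{p-2s}\big)^s$.*

*(iii) Any later query to $(\Lambda,w)$ can be answered with one query to $(\Lambda',w')$. If $(u,\beta)$ and the later query are both blind, so is the new query.*

**Lemma A.4.** *Starting in state $(\nu,p,\tau)$, suppose a player asks at most $Q$ queries in $r$ batches and outputs $\hat w$. If $s$ is a positive integer, $0<D\le p-Q-2s$ and $\bar\nu\ge\nu+2Q$, then*
$$\mathbb E\|\hat w-w\|^{-2s}\le(\tau D)^{-s}(1+\bar\nu/D)^{rs}.$$

We first deduce the theorem. For each possible message $\mathfrak m$, let $\phi_{\mathfrak m}$ be the probability that the model built from $\mathfrak m$ achieves $\|\hat w-w\|^2\le\xi$, conditional on $\Lambda$, the pool and the seed. Whatever the curator does, the overall success probability is at most
$$\mathbb E\max_{\mathfrak m}\phi_{\mathfrak m}\le\Big(\sum_{\mathfrak m}\mathbb E\,\phi_{\mathfrak m}^g\Big)^{1/g}.\tag{A.3}$$

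Fix $\mathfrak m$. Its indices are now deterministic, so the $N$ selected features are independent samples from $\mathsf N(0,\Lambda)$. For $i\le g$, the moment $\mathbb E\phi_{\mathfrak m}^i$ is the probability that one trained model succeeds on $i$ independent prompts, with targets $w^{(1)},\dots,w^{(i)}$.

Simulate these runs in the game with hidden pair $(\Lambda,w^{(i)})$. Give the player $N+L$ labelled samples, of which $N$ supply the training features and the rest are used in Lemma A.1. The player draws the seed and $w^{(1)},\dots,w^{(i-1)}$ itself. It can therefore simulate the first $i-1$ runs with blind queries, and it sees whether they succeed.

Condition on all its information at that point. By Lemmas A.2 and A.3, the remaining game is in state
$$(\nu+N+L+2j,\ d-N-L-j,\ 1)\qquad\text{for some }j\le(i-1)(hk+1).$$
The last run uses $k+1$ batches and $hk+1\le L-j$ queries. Projecting its output onto the remaining space cannot increase the error. Apply Lemma A.4 with $\bar\nu=\nu+N+3L$, followed by Markov's inequality. The conditional probability that the last run succeeds is at most
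$$b:=(\xi/D)^s\exp\big(s(k+1)\bar\nu/D\big).$$
Hence $\mathbb E\phi_{\mathfrak m}^i\le b\,\mathbb E\phi_{\mathfrak m}^{i-1}$, and so $\mathbb E\phi_{\mathfrak m}^g\le b^g$. There are $e^J$ messages, so (A.3) is at most $e^{J/g}b$. ∎

#### A.2.1 Proof of Lemma A.1

The player first asks $(0,1)$. In each step it then asks the batch $(q_1,0),\dots,(q_h,0)$. The answers determine all $\Lambda$-inner products among $w$ and the attention queries so far.

By Gram–Schmidt, the player maintains a basis $V$ of their span with $V^\top\Lambda V=I$. It stores each column in the form $u+\beta w$, and it knows $\Lambda V$. It also maintains an orthonormal basis $A$ of the span of the attention weights used so far.

The model's observations determine $X^\top V$ and $XA$. A standard Gaussian matrix, conditioned on adaptively chosen left and right products, remains standard Gaussian between the orthogonal complements of the queried subspaces. Applying this to $\Lambda^{-1/2}X$ shows that the conditional law of $X$ is that of
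$$(XA)A^\top+\Lambda V(X^\top V)^\top(I-AA^\top)+(I-\Lambda VV^\top)\tilde X(I-AA^\top),$$
where $\tilde X$ is an independent copy of $X$. Two sampling rules follow.

- For a new basis vector $v=u+\beta w$, the score vector $X^\top v$ has the law of $A(XA)^\top v+(I-AA^\top)e$ with $e\sim\mathsf N(0,I_m)$. The labels $y$ are generated by this rule first, while $A$ is empty. Afterwards the rule is computable because $(XA)^\top w=A^\top y$.
- For a new unit vector $a\perp A$, the value $Xa$ has the law of $\Lambda V(X^\top V)^\top a+x-\Lambda V(V^\top x)$ with a fresh $x\sim\mathsf N(0,\Lambda)$. The label of $x$ makes $V^\top x$ computable.

All other products follow by linearity. ∎

#### A.2.2 Proof of Lemma A.2

By the Wishart density formula (Muirhead, 1982, Theorem 3.2.1) and inversion, $\mathsf{IW}_d(\nu)$ has density proportional to
$$\det(\Lambda)^{-(2d+\nu+1)/2}\exp\big(-\tfrac12\operatorname{tr}\Lambda^{-1}\big).\tag{A.4}$$
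Let $Z$ contain the $n$ features, and put $\Psi=I+ZZ^\top$. Multiplying (A.4) by the Gaussian likelihood replaces $\nu$ by $\nu+n$ and $\operatorname{tr}\Lambda^{-1}$ by $\operatorname{tr}(\Psi\Lambda^{-1})$. Given $Z$, we therefore have $\tilde\Lambda:=\Psi^{-1/2}\Lambda\Psi^{-1/2}\sim\mathsf{IW}_d(\nu+n)$.

The labels reveal the projection of $w$ onto the range of $Z$. On $E=\operatorname{range}(Z)^\perp$, the vector $w$ remains standard Gaussian and independent of $\Lambda$. Since $\Psi^{1/2}$ is the identity on $E$, the vector $\tilde w=\Psi^{1/2}w$ differs from $w$ by a known vector. Thus $(\tilde\Lambda,\tilde w)$ is in the claimed state, and estimating $w$ is equivalent to estimating $\tilde w$. The query $(u,\beta)$ corresponds to $(\Psi^{1/2}u,\beta)$. ∎

#### A.2.3 Proof of Lemma A.3

Let $d=\dim\mathcal V$. We first find the law of $z=\Lambda v$ for a fixed $v\neq0$. Take $v=e_1$ and write
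$$\Lambda=\begin{pmatrix}t&tc^\top\\ tc&F+tcc^\top\end{pmatrix},\qquad \Phi=I+cc^\top,\qquad F=\Phi^{1/2}F'\Phi^{1/2}.$$
Then $\det\Lambda=t\det\Phi\det F'$ and $\operatorname{tr}\Lambda^{-1}=1/t+\operatorname{tr}(F'^{-1})$. The map $(t,c,F')\mapsto\Lambda$ has Jacobian $t^{d-1}(\det\Phi)^{d/2}$. By (A.4), the density of $(t,c,F')$ is proportional to
$$t^{-(\nu+3)/2}e^{-1/(2t)}\cdot(1+\|c\|^2)^{-(d+\nu+1)/2}\cdot\det(F')^{-(2d+\nu+1)/2}e^{-\operatorname{tr}(F'^{-1})/2}.$$
The three variables are therefore independent, with $1/t\sim\chi^2_{\nu+1}$ and $F'\sim\mathsf{IW}_{d-1}(\nu+2)$.

We have $z=t\binom1c$. The columns of $\binom{-c^\top}{I}\Phi^{-1/2}$ form an orthonormal basis of $z^\perp$, and in this basis the compression of $\Lambda$ is $F'$. Change variables from $(t,c)$ to $z$, and then rotate and rescale $v$. For every fixed $v\ne0$, we find that $z$ has density
$$c_{d,\nu}\,\frac{\langle v,z\rangle^{(\nu+1)/2}}{\|z\|^{d+\nu+1}}\exp\Big(-\frac{\|v\|^2}{2\langle v,z\rangle}\Big)\quad\text{on }\{\langle v,z\rangle>0\}.\tag{A.5}$$
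The constant does not depend on $v$, because rescaling contributes $\|v\|^{-d-(\nu+1)+(d+\nu+1)}=1$. Moreover,
$$\|v\|^2/\langle v,\Lambda v\rangle\sim\chi^2_{\nu+1},\qquad \Lambda'\mid z\sim\mathsf{IW}_{d-1}(\nu+2).\tag{A.6}$$

*(i)* Apply these facts conditionally on $w$, with $v=u+\beta w$, which is nonzero almost surely. The law of $\Lambda'$ given $(w,z)$ does not depend on $w$. This gives the required law of $\Lambda'$ and its independence from $w'$.

The posterior of $w$ given $z$ is proportional to its prior times (A.5). Conditioning further on $\gamma=\langle w,z\rangle$ fixes the number $\sigma:=\langle v,z\rangle=\langle u,z\rangle+\beta\gamma$. On the affine space $(\mu+E)\cap\{\langle w,z\rangle=\gamma\}$, the posterior density is therefore proportional to
$$\exp\Big(-\frac{\|w-\mu\|^2}{2\tau}-\frac{\|u+\beta w\|^2}{2\sigma}\Big).$$
This is an isotropic Gaussian with precision $1/\tau+\beta^2/\sigma$. Its direction space $E\cap z^\perp$ has dimension $p-1$ almost surely, since $z$ has a density. Finally, $w'=w-\gamma z/\|z\|^2$ is a known translate of $w$.

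*(ii)* If $\beta=0$, then $\tau'=\tau$. Otherwise
$$\frac\tau{\tau'}=1+\frac{\|v\|^2/\sigma}{\|w+u/\beta\|^2/\tau}.$$
By (A.6), the numerator is $\chi^2_{\nu+1}$ and independent of $w$. The denominator is at least a noncentral $\chi^2_p$ variable, so it stochastically dominates $\chi_p^2$. Hence $\tau'/\tau$ stochastically dominates a $\mathrm{Beta}(p/2,(\nu+1)/2)$ variable. The moment of order $-s$ of that variable is $\prod_{i=1}^s\big(1+\frac{\nu+1}{p-2i}\big)$, which gives the bound.

*(iii)* Let $\tilde v=\tilde u+\tilde\beta w$ be the later query. The number $\theta=\langle\tilde v,z\rangle/\sigma$ is known, and $v'=\tilde v-\theta v$ lies in $z^\perp$. Thus
$$v'=\Pi_{z^\perp}(\tilde u-\theta u)+(\tilde\beta-\theta\beta)w'$$
is a query in the new game. It is blind if $\beta=\tilde\beta=0$. Let $(z',\gamma')$ be its answer.

We have $\Lambda v'=z'+\eta z$ for some scalar $\eta$. Taking the inner product with $v$, and using $\langle v,\Lambda v'\rangle=\langle z,v'\rangle=0$, gives $\eta=-(\langle u,z'\rangle+\beta\gamma')/\sigma$. The original answer is therefore computable as
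$$\Lambda\tilde v=z'+(\theta+\eta)z,\qquad\langle w,\Lambda\tilde v\rangle=\gamma'+(\theta+\eta)\gamma.\qquad∎$$

#### A.2.4 Proof of Lemma A.4

Fix the player's private randomness and use induction on $r$. If $r=0$, then $\|\hat w-w\|^2/\tau$ stochastically dominates $\chi_p^2$, and
$$\mathbb E(\chi^2_p)^{-s}=\prod_{i=1}^s(p-2i)^{-1}\le D^{-s}.$$

Let $r\ge1$. Answers are linear in $(u,\beta)$, so we may replace the first batch by an equivalent one in which at most one query is not blind. Apply Lemma A.3 to its queries in turn, blind ones first, discarding any that become zero. Each application lowers $p$ and the remaining query budget by one and raises $\nu$ by two. The hypotheses on $D$ and $\bar\nu$ are therefore preserved.

By parts (i) and (iii), the blind queries stay blind and leave $\tau$ unchanged. By part (ii), the variance $\tau'$ after the whole batch satisfies $\mathbb E(\tau')^{-s}\le\tau^{-s}(1+\bar\nu/D)^s$. By part (iii), the rest of the strategy uses $r-1$ batches in the reduced game. Projecting $\hat w$ does not increase its error, so the induction hypothesis completes the proof. ∎

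### A.3 Proof of Theorem 3.3

The assumptions imply $N=o(\sqrt{HN})$, $\varepsilon\to0$, $K\to\infty$ and $N\to\infty$.

*Upper bound.* In Theorem 3.1 we have $\sqrt\kappa=(1+o(1))\sqrt{H/N}$, and the prefactor is at most $80d$. Hence $\lceil\frac14\sqrt\kappa\log(80/\varepsilon)\rceil=(1+o(1))K$ steps suffice.

*Embedding the ensemble.* Consider a method with $k\ge1$, and let $p_{\min}$ be the infimum of its success probability over $\mathcal C_d(H)$. For $d_0\le d$ and a number $c_0>0$, let
$$\Lambda\sim\mathsf{IW}_{d_0}(\nu),\qquad\Lambda^+=c_0\Lambda\oplus I_{d-d_0}.$$
The method for $\Lambda^+$ yields a method for $\Lambda$ with the same parameters and no larger error. It rescales the features and labels by $\sqrt{c_0}$ and generates the extra coordinates itself, using the public seed for those of the pool.

Apply Theorem 3.2 with $\xi=\varepsilon d$ and $g=1+\lfloor\sqrt{J/h}/k\rfloor$. This choice gives
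$$L\le2hk+2\sqrt{hJ},\qquad J/g\le k\sqrt{hJ}.$$
Whenever $D=d_0-N-2L-2s>0$, we obtain
$$\mathbb P\big(\Lambda^+\in\mathcal C_d(H)\big)\,p_{\min}\le\exp\left\{k\sqrt{hJ}+s\Big[\log\frac{\varepsilon d}{D}+\frac{(k+1)(\nu+N+3L)}D\Big]\right\}.\tag{A.7}$$

*Choice of parameters.* Suppose $k\le(1-\delta)K$; we may assume $k\ge1$. Put $\eta=\delta/10$ and
$$\nu=N,\qquad d_0=\Big\lfloor\frac{1-\eta}2\sqrt{HN}\Big\rfloor,\qquad c_0=4(1+\eta)d_0,\qquad s=\lceil\eta d_0\rceil.$$
Since $\nu=o(d_0)$, fact (F1) gives $c_0\Lambda\succeq I$ with probability $1-o(1)$.

By (A.6), each $\Lambda_{ii}$ is an inverse $\chi^2_{N+1}$ variable. Its mean is $1/(N-1)$ and its standard deviation is $\sqrt{2/(N-3)}/(N-1)$. The triangle inequality in $L^2$ then gives $\operatorname{tr}\Lambda=(1+o_P(1))d_0/N$. Therefore
$$\operatorname{tr}\Lambda^+\le(1+o_P(1))(1+\eta)(1-\eta)^2H+d .$$
Since $(1+\eta)(1-\eta)^2<1$ and $d=o(H)$, we conclude that $\Lambda^+\in\mathcal C_d(H)$ with probability $1-o(1)$.

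*Conclusion.* By (A3), $L=o(N)$ and $k\sqrt{hJ}=o(NK)$. Hence $D\ge(1-3\eta)\sqrt{HN}/2$ eventually, and
$$\frac{(k+1)(2N+3L)}D\le(1+o(1))\frac{1-\delta}{1-3\eta}\log\frac1\varepsilon\le\Big(1-\frac\delta2\Big)\log\frac1\varepsilon .$$
By (A2), $\log(d/D)=o(\log(1/\varepsilon))$. The square bracket in (A.7) is thus eventually at most $-\frac\delta3\log(1/\varepsilon)$. Also $s\log(1/\varepsilon)\ge\eta NK$ eventually. It follows that
$$p_{\min}\le\exp\{-(\delta^2/30-o(1))NK\},$$
which proves the lower bound with $c_\delta=\delta^2/60$. ∎

### A.4 Proof of Corollary 3.4

The upper bound is the last statement of Theorem 3.1, with the step size absorbed into $\Gamma$.

For the lower bound, suppose that along a subsequence some $\varepsilon$-accurate method has $k\le\frac{1-\delta}4\frac HN\log(1/\varepsilon)$. Its error is $-(I-\Gamma^{-1}\hat\Lambda)^kw$. The matrix $I-\Gamma^{-1}\hat\Lambda$ has real eigenvalues and is independent of $w$. Let $\varrho$ be its spectral radius and $e$ a corresponding unit left eigenvector. The error has norm at least $\varrho^k|\langle e,w\rangle|$, and $|\langle e,w\rangle|\ge1/H$ with probability $1-o(1)$.

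On every task we therefore have $\varrho^{2k}\le\varepsilon H^3$ with probability at least $3/4-o(1)$. Put $x=\log(1/(\varepsilon H^3))/(2k)$. On this event, the eigenvalues of $\Gamma^{-1}\hat\Lambda$ lie in the deterministic interval $[1-e^{-x},1+e^{-x}]$. Its endpoints have ratio
$$\coth(x/2)\le1+2/x\le(1-\delta+o(1))H/N.$$

With probability $1-o(1)$, the condition number of $\hat\Lambda$ is at most $2H$ and $\|w\|^2\le2d$. Apply (F3) with the same $\Gamma$ and with $A=\hat\Lambda$. This reaches squared error $\varepsilon d$ in $(\sqrt{1-\delta}+o(1))K$ steps, with probability at least $3/4-o(1)$ on every task. That contradicts Theorem 3.3. ∎

### A.5 Proof of Theorem 4.1

*(a)* Use (A.7) with
$$\nu=\lceil R\rceil+1,\qquad d_0=\lfloor\sqrt{HR}/20\rfloor,\qquad c_0=9d_0,\qquad s=\lfloor d_0/8\rfloor .$$
For small enough $c$ we have $d_0\ge100R$. Since $L\le2R$, this gives $D\ge d_0/2$.

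By (F1), $c_0\Lambda\succeq I$ with probability at least $0.99$. By (A.6) and Markov's inequality, $\operatorname{tr}\Lambda\le10d_0/R$ with probability at least $0.9$. In that case $\operatorname{tr}\Lambda^+\le90d_0^2/R+d\le H$. The left side of (A.7) is therefore at least $1/2$. Taking logarithms and dividing by $s$ gives
$$\log(1/\varepsilon)\le\log(H/d_0)+O(kR/d_0).$$
For large $H$ we have $H/d_0\le21\sqrt H\le\varepsilon^{-3/4}$. Hence $k=\Omega\big((d_0/R)\log(1/\varepsilon)\big)$, as claimed.

*(b)* Suppose first that $N+hk\ge R'/2$ or $R'\le800$. Spend $\lceil k/2\rceil$ steps reading distinct prompt features, using coordinate vectors as attention weights. For large $C$, these and the training features form $N'$ independent samples with $100\le N'\le H$ and $N'=\Omega(R')$. Theorem 3.1 applies with $\kappa=O(H/R')$ and prefactor $O(H)$. Since $\varepsilon\le1/H$, the remaining steps suffice.

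Otherwise, put $r=\lfloor\frac14\sqrt{S/\log H}\rfloor$. Then $100\le r\le H$ and $r=\Omega(R')$. We use a Nyström preconditioner (Frangella et al., 2023) and store only its small core matrix.

Let $\Omega_0\in\mathbb R^{d\times r}$ be a standard Gaussian matrix drawn from the seed, and let $U$ be an orthonormal basis of its range. Put $Z=\Lambda^{1/2}\Omega_0$ and $t=5H/r$. By (A.1) with $r$ in place of $N$, with probability at least $0.93$ we have $\|v\|_\Lambda^2\le t\|v\|^2$ whenever $Z^\top v=0$. Consequently the matrix
$$\Lambda_0=\Lambda U(U^\top\Lambda U)^{-1}U^\top\Lambda=\Lambda^{1/2}\,\Pi_{\operatorname{range}(Z)}\,\Lambda^{1/2}$$
satisfies $0\preceq\Lambda-\Lambda_0\preceq tI$. So $\Gamma=\Lambda_0+tI$ obeys $\Lambda\preceq\Gamma\preceq(1+t)\Lambda$. The Woodbury identity gives
$$t\Gamma^{-1}=I-\Lambda UFU^\top\Lambda,\qquad F=\big(U^\top(t\Lambda+\Lambda^2)U\big)^{-1},\qquad 0\prec F\preceq I .$$

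The curator sends a symmetric matrix $\tilde F$ obtained by rounding the entries of $F$ to multiples of $H^{-6}$. This takes at most $10r^2\log H\le S$ bits, and $\|\tilde F-F\|\le H^{-5}$. The model uses the preconditioner
$$P=I-\hat\Lambda U\tilde FU^\top\hat\Lambda,$$
which it can apply to a vector in two steps.

Since $m\ge H^8$, the second bound in (A.2) gives $\|\hat\Lambda-\Lambda\|=O(H^{-5/2})$ with probability at least $0.97$. Hence $\|P-t\Gamma^{-1}\|=O(H^{-3/2})$, while $t\Gamma^{-1}\succeq I/(2H)$. For large $H$ this implies $\frac12t\Gamma^{-1}\preceq P\preceq\frac32t\Gamma^{-1}$.

The eigenvalues of $P\hat\Lambda$ thus lie in a known interval whose endpoints have ratio $O(H/r)$. Moreover, $\hat\Lambda$ has condition number $O(H)$, and $\|w\|^2\le10d$ with probability at least $0.9$. By (F3) with $A=\hat\Lambda$, a total of $O(\sqrt{H/r}\log(H/\varepsilon))$ iterations suffices. Each iteration takes three steps. ∎

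### A.6 Proof of Corollary 4.2

For the upper bound, apply Theorem 3.1 to each task separately. For the lower bound on task $\ell$, set every other covariance equal to $I$. The examples of those tasks can then be generated from the seed, and Theorem 3.3 applies.

For the maximum, $\max_\ell H_\ell/\pi_\ell\ge\sum_\ell H_\ell$, with equality when $\pi_\ell\propto H_\ell$. For the average, put $b_\ell=f_\ell\sqrt{H_\ell}$. Hölder's inequality gives
$$\sum_\ell b_\ell^{2/3}=\sum_\ell\big(b_\ell\pi_\ell^{-1/2}\big)^{2/3}\pi_\ell^{1/3}\le\Big(\sum_\ell b_\ell\pi_\ell^{-1/2}\Big)^{2/3},$$
with equality when $\pi_\ell\propto b_\ell^{2/3}$. ∎
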